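# A Short Proof and a Sharp Correction of the Global Minimum Theorem for Simultaneously Sparse and Low-Rank Matrix Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen proposed a nonconvex and nonseparable cost for recovering an $n\times m$ matrix of sparsity $s$ and rank $r$ from $p$ linear measurements. The main theorem of that work gives a formula for the reconstruction at a noiseless global minimum, and is presented as showing that this reconstruction minimizes $\alpha s+\beta mr$. This paper determines the global minima for every measurement matrix, using two subspace inclusions and one test point. The formula follows with none of the original hypotheses. The optimality assertion, however, is false under those hypotheses for every choice of weights, so it cannot be proved at full strength. For measurement matrices of full spark it is proved under the condition $\alpha(p+1-2s)>\beta(mr-1)$, which is shown to be sharp. The results hold whether the noise variance is sent to zero before or after the minimization.**

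## I. Introduction

A matrix that is both sparse and of low rank has few degrees of freedom, and one hopes to identify it from correspondingly few measurements. Given $\mathbf A\in\mathbb R^{p\times nm}$, $\mathbf y\in\mathbb R^p$ and weights $\alpha,\beta>0$, the ideal estimator solves

$$\min_{\mathbf X\in\mathbb R^{n\times m}}\ F(\mathbf x)=\alpha\|\mathbf X\|_0+\beta m\operatorname{rank}[\mathbf X]\quad\text{s.t.}\quad \mathbf A\mathbf x=\mathbf y, \tag{1}$$

where $\mathbf x=\operatorname{vec}[\mathbf X]$. Chen [1] replaces (1) by a log-determinant cost in two covariance matrices. Let $s$ and $r$ be the sparsity and rank of a solution of (1). The main result, [1, Theorem 2], is meant to show that the new cost solves (1) in the noiseless limit whenever

$$m\le n,\qquad s<p,\qquad mr<p,\qquad \operatorname{spark}[\mathbf A]=p+1. \tag{2}$$

The present analysis rests on one observation. The function $F$ is a weighted sum of the dimensions of two subspaces attached to $\mathbf X$, whereas the cost measures the dimensions of their *images under* $\mathbf A$. This gives a short proof of the reconstruction formula in [1, Theorem 2] for every $\mathbf A$. It also shows that **(2) does not imply that the reconstruction solves (1)**. That conclusion becomes true when the bounds on $s$ and $r$ are replaced by

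$$\alpha(p+1-2s)>\beta(mr-1), \tag{3}$$

and this threshold cannot be lowered. For the equal weights used in [1], it reads $p\ge 2s+mr-1$.

Section II reviews earlier work and states the claim precisely. Section III-A contains the whole of the short proof, and Section III-B treats the other order of limit and minimization. Counterexamples and random measurements are discussed in Section IV, and Section V concludes.

A matrix and its column-wise vectorization are identified. The symbols $\operatorname{ran}$, $\ker$, $|\cdot|$ and $(\cdot)^\dagger$ stand for range, kernel, determinant and pseudoinverse, and $\preceq$ is the semidefinite order. The spark of $\mathbf A$ is the least number of nonzero entries in a nonzero vector of $\ker\mathbf A$. A vector $\mathbf x$ is *feasible* if $\mathbf A\mathbf x=\mathbf y$. Since $\mathbf y=\mathbf 0$ always gives the zero reconstruction, it is assumed that $\mathbf 0\ne\mathbf y\in\operatorname{ran}\mathbf A$.

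## II. Background

### A. Related Work on Global Minima

Oymak et al. [2] show that combining convex penalties for sparsity and rank gives no orderwise gain over the better single penalty, which motivates nonconvex methods. The cost in [1] descends from sparse Bayesian learning [3], whose noiseless global minima are related to sparsest solutions by Wipf and Rao [4]. Xin et al. [5, Lemma 1] state an analogue for rank under the conditions $mr<p$ and $\operatorname{spark}[\mathbf A]=p+1$.

The idea of comparing coefficients of $\log\lambda$, where $\lambda$ is the noise variance, comes from [1], [4], [5] and is retained here. The argument in [1] sets the ranks of the optimal covariances to $s$ and $r$, and then counts $s$ and $mr$ nonzero eigenvalues in [1, (17)]. That count is not valid for all competitors. A competitor may have more than $p$ nonzero entries, and the spark does not ensure injectivity on non-coordinate subspaces. Section IV gives a counterexample for each of these two effects. No earlier correction is known to the author.

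### B. The Cost Function and the Claim

A *pair* $\theta=(\boldsymbol\Gamma,\boldsymbol\Psi)$ consists of a diagonal $nm\times nm$ matrix $\boldsymbol\Gamma\succeq0$ and an $n\times n$ matrix $\boldsymbol\Psi\succeq0$. Put $\bar{\boldsymbol\Psi}=\mathbf I_m\otimes\boldsymbol\Psi$. The matrix $\boldsymbol\Phi=(\boldsymbol\Gamma^{-1}+\bar{\boldsymbol\Psi}^{-1})^{-1}$ of [1] is the parallel sum of Anderson and Duffin [6]. For possibly singular pairs it is defined by

$$\mathbf v^T\boldsymbol\Phi\mathbf v=\min_{\mathbf a+\mathbf b=\mathbf v}\left(\mathbf a^T\boldsymbol\Gamma\mathbf a+\mathbf b^T\bar{\boldsymbol\Psi}\mathbf b\right).$$

Thus $0\preceq\boldsymbol\Phi\preceq\boldsymbol\Gamma$, $\boldsymbol\Phi\preceq\bar{\boldsymbol\Psi}$, and $\ker\boldsymbol\Phi=\ker\boldsymbol\Gamma+\ker\bar{\boldsymbol\Psi}$. Taking orthogonal complements gives

$$\operatorname{ran}\boldsymbol\Phi=\operatorname{ran}\boldsymbol\Gamma\cap\operatorname{ran}\bar{\boldsymbol\Psi}. \tag{4}$$

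This is the meaning of $\boldsymbol\Phi$ used in [1, Section III-B and (19)].

The cost and the reconstruction are

$$L_\lambda(\theta)=\mathbf y^T(\lambda\mathbf I+\mathbf A\boldsymbol\Phi\mathbf A^T)^{-1}\mathbf y+\alpha\log|\mathbf I+\lambda^{-1}\mathbf A\boldsymbol\Gamma\mathbf A^T|+\beta\log|\mathbf I+\lambda^{-1}\mathbf A\bar{\boldsymbol\Psi}\mathbf A^T|, \tag{5}$$

$$\mathbf x_\lambda(\theta)=\boldsymbol\Phi\mathbf A^T(\lambda\mathbf I+\mathbf A\boldsymbol\Phi\mathbf A^T)^{-1}\mathbf y. \tag{6}$$

The constant $(\alpha+\beta)p\log\lambda$ has been subtracted from [1, (11)], which makes all three terms nonnegative. As in [1], pairs are compared by their leading order as $\lambda\to0$.

*Definition 1:* A *limit minimizer* is a pair that minimizes
$$R(\theta)=\lim_{\lambda\to0}\frac{L_\lambda(\theta)}{\log(1/\lambda)}\in[0,\infty].$$

Under (2), two assertions are made in [1].

- **(C1)** The global minimum in the limit is attained, with reconstruction $\hat{\mathbf x}=\hat{\boldsymbol\Phi}\mathbf A^T(\mathbf A\hat{\boldsymbol\Phi}\mathbf A^T)^\dagger\mathbf y$.
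- **(C2)** This reconstruction solves (1).

The first is the printed conclusion of the theorem, with the inverse read as a pseudoinverse according to the convention of [1]. The second is stated in the text introducing the theorem and is the final step of its proof.

## III. Global Minima in the Noiseless Limit

### A. Analysis of the Cost Function

Every matrix determines a pair whose ranges are as small as possible while still containing it. This pair is the only test point needed.

*Definition 2:* For $\mathbf x=\operatorname{vec}[\mathbf X]$, let $\theta_{\mathbf x}$ consist of $\boldsymbol\Gamma_{\mathbf x}=\operatorname{diag}(x_i^2)$ and $\boldsymbol\Psi_{\mathbf x}=\mathbf X\mathbf X^T$. Put $S(\mathbf x)=\operatorname{ran}\boldsymbol\Gamma_{\mathbf x}$, $T(\mathbf x)=\operatorname{ran}\bar{\boldsymbol\Psi}_{\mathbf x}$, and

$$G(\mathbf x)=\alpha\dim\mathbf AS(\mathbf x)+\beta\dim\mathbf AT(\mathbf x).$$

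Let $G^*$ be the least of the finitely many values of $G$ on the feasible set.

The space $S(\mathbf x)$ consists of the matrices supported within the support of $\mathbf X$. The space $T(\mathbf x)$ consists of those whose columns lie in the column space of $\mathbf X$. Both contain $\mathbf x$. Since $F=\alpha\dim S+\beta\dim T$, we have $G\le F$. Minimizers of $F$ and $G$ are always taken over the feasible set.

*Theorem 1:*

(a) For every $\mathbf A$, limit minimizers exist and $\min R=G^*$. For each limit minimizer, (6) converges to $\hat{\mathbf x}=\hat{\boldsymbol\Phi}\mathbf A^T(\mathbf A\hat{\boldsymbol\Phi}\mathbf A^T)^\dagger\mathbf y$, which is feasible and minimizes $G$.

(b) If $\mathbf A$ is injective on $S(\hat{\mathbf x})$ and on $T(\hat{\mathbf x})$, then $\hat{\mathbf x}$ solves (1).

(c) Let $\operatorname{spark}[\mathbf A]=p+1$, and let a feasible $\mathbf X_0$ have sparsity $s$ and rank $r$ satisfying (3). Then $\mathbf x_0$ is the unique minimizer of both $F$ and $G$. Hence every limit minimizer gives $\hat{\mathbf x}=\mathbf x_0$.

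*Proof:* (a) Fix $\theta$. If $\mathbf y\notin\operatorname{ran}(\mathbf A\boldsymbol\Phi\mathbf A^T)=\mathbf A\operatorname{ran}\boldsymbol\Phi$, the first term of (5) has order $1/\lambda$, so $R(\theta)=\infty$. Otherwise that term is bounded. Each nonzero eigenvalue of $\mathbf A\boldsymbol\Gamma\mathbf A^T$ or $\mathbf A\bar{\boldsymbol\Psi}\mathbf A^T$ adds $\log(1/\lambda)+O(1)$ to its log-determinant, so

$$R(\theta)=\alpha\dim(\mathbf A\operatorname{ran}\boldsymbol\Gamma)+\beta\dim(\mathbf A\operatorname{ran}\bar{\boldsymbol\Psi}). \tag{7}$$

In this case (6) tends to the feasible vector $\mathbf x=\boldsymbol\Phi\mathbf A^T(\mathbf A\boldsymbol\Phi\mathbf A^T)^\dagger\mathbf y$. By (4), $\mathbf x$ vanishes wherever the diagonal of $\boldsymbol\Gamma$ does, and the columns of $\mathbf X$ lie in $\operatorname{ran}\boldsymbol\Psi$. That is,

$$S(\mathbf x)\subseteq\operatorname{ran}\boldsymbol\Gamma,\qquad T(\mathbf x)\subseteq\operatorname{ran}\bar{\boldsymbol\Psi},$$

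and so $R(\theta)\ge G(\mathbf x)\ge G^*$. Conversely, every feasible $\mathbf x$ lies in $S(\mathbf x)\cap T(\mathbf x)$. By (4), formula (7) therefore applies to $\theta_{\mathbf x}$ and gives $R(\theta_{\mathbf x})=G(\mathbf x)$. This proves (a).

(b) For every feasible $\mathbf x$, we have $F(\hat{\mathbf x})=G(\hat{\mathbf x})\le G(\mathbf x)\le F(\mathbf x)$.

(c) Let $\mathbf x\ne\mathbf x_0$ be feasible. Then $\mathbf x-\mathbf x_0$ has at least $p+1$ nonzero entries, so $\mathbf x$ has at least $p+1-s$. Any $p+1-s\le p$ columns of $\mathbf A$ are independent, and $\mathbf AT(\mathbf x)$ contains $\mathbf y\neq\mathbf 0$. Therefore

$$F(\mathbf x)\ge G(\mathbf x)\ge\alpha(p+1-s)+\beta. \tag{8}$$

By (3), the right side exceeds $\alpha s+\beta mr=F(\mathbf x_0)\ge G(\mathbf x_0)$. ■

Part (a) proves (C1) without using (2). Part (b) proves (C2) whenever the eigenvalue count assumed in [1, (17)] is valid at the reconstruction. Part (c) replaces that assumption by a condition on the number of measurements.

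### B. Convergence Analysis of the Minimizers

One may instead minimize (5) for each $\lambda$ and only then let $\lambda\to0$. The same function $G$ governs the outcome. Approximate minimizers are allowed, so the infimum need not be attained.

*Theorem 2:* Let $L_\lambda(\theta_\lambda)\le\inf L_\lambda+1$ and $\mathbf x_\lambda=\mathbf x_\lambda(\theta_\lambda)$. As $\lambda\to0$, $\mathbf A\mathbf x_\lambda\to\mathbf y$ and every cluster point of $\mathbf x_\lambda$ minimizes $G$. Under the hypotheses of Theorem 1(c), $\mathbf x_\lambda\to\mathbf x_0$.

*Proof:* Write $\tau=\log(1/\lambda)$ and $\theta_\lambda=(\boldsymbol\Gamma,\boldsymbol\Psi)$. Comparison with $\theta_{\mathbf x}$, for a minimizer $\mathbf x$ of $G$, gives

$$L_\lambda(\theta_\lambda)\le G^*\tau+O(1). \tag{9}$$

Hence, for small $\lambda$, the first term $q$ of (5) is at most $C\tau$ with $C$ constant. For $\mathbf w=(\lambda\mathbf I+\mathbf A\boldsymbol\Phi\mathbf A^T)^{-1}\mathbf y$ we have

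$$\mathbf x_\lambda=\boldsymbol\Phi\mathbf A^T\mathbf w,\qquad \mathbf y-\mathbf A\mathbf x_\lambda=\lambda\mathbf w,\qquad q=\lambda\|\mathbf w\|_2^2+\mathbf w^T\mathbf A\boldsymbol\Phi\mathbf A^T\mathbf w.$$

Thus $\|\mathbf y-\mathbf A\mathbf x_\lambda\|_2^2\le C\lambda\tau\to0$. The Cauchy–Schwarz inequality gives $(\mathbf v^T\mathbf x_\lambda)^2\le q\,\mathbf v^T\boldsymbol\Phi\mathbf v$ for all $\mathbf v$. So $\mathbf x_\lambda\mathbf x_\lambda^T$ is dominated by both $C\tau\boldsymbol\Gamma$ and $C\tau\bar{\boldsymbol\Psi}$. Take diagonal entries in the first bound and sum the $m$ diagonal blocks in the second. With $t=1/(Cm\lambda\tau)$, this yields

$$\lambda^{-1}\boldsymbol\Gamma\succeq t\,\boldsymbol\Gamma_{\mathbf x_\lambda},\qquad \lambda^{-1}\boldsymbol\Psi\succeq t\,\boldsymbol\Psi_{\mathbf x_\lambda}. \tag{10}$$

Since $(\log t)/\tau\to1$, continuity of eigenvalues shows that, along any sequence $\lambda\to0$,

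$$0\preceq\mathbf M_\lambda\to\mathbf M\quad\Longrightarrow\quad\liminf\tau^{-1}\log|\mathbf I+t\mathbf M_\lambda|\ge\operatorname{rank}[\mathbf M]. \tag{11}$$

The log-determinant is monotone in the semidefinite order. So if $\mathbf x_\lambda\to\mathbf x$ along a sequence, then $\mathbf x$ is feasible and (9)–(11) give $G(\mathbf x)\le G^*$.

Under the hypotheses of Theorem 1(c), it remains to show that $\mathbf x_\lambda$ stays bounded. Suppose that, along a sequence, $\|\mathbf x_\lambda\|_2\to\infty$ and $\mathbf z_\lambda=\mathbf x_\lambda/\|\mathbf x_\lambda\|_2\to\mathbf z$. Then $\mathbf z$ is a nonzero kernel vector, so the spark condition gives $\operatorname{rank}[\mathbf A\boldsymbol\Gamma_{\mathbf z}\mathbf A^T]=p$. Eventually

$$\lambda^{-1}\boldsymbol\Gamma\succeq t\,\boldsymbol\Gamma_{\mathbf z_\lambda},\qquad \lambda^{-1}\mathbf A\bar{\boldsymbol\Psi}\mathbf A^T\succeq t\,(\mathbf A\mathbf x_\lambda)(\mathbf A\mathbf x_\lambda)^T.$$

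As $\mathbf A\mathbf x_\lambda\to\mathbf y\ne\mathbf 0$, (9) and (11) give $\alpha p+\beta\le G^*\le\alpha s+\beta mr$. This contradicts (3), because $s\ge1$. ■

Adding $\epsilon\mathbf I$ to both covariances and letting $\epsilon\downarrow0$ shows that positive definite pairs give the same infimum of (5). Theorem 2 therefore also applies when only such pairs are admitted, in which case no convention for singular inverses is needed.

## IV. Counterexamples and Sharpness

Suppose that $\mathbf x_0$ is the unique solution of (1) and that $G(\mathbf x_0)>G^*$. By Theorem 1, no limit minimizer returns $\mathbf x_0$. By Theorem 2, $\mathbf x_\lambda$ stays away from $\mathbf x_0$ for small $\lambda$. Such an instance satisfying (2) refutes (C2) in both senses.

### A. An Explicit Example

Take $(n,m,p)=(3,2,5)$, $\alpha=3$ and $\beta=2$. Let $\mathbf J$ be the all-ones matrix, and put

$$\mathbf K=\begin{bmatrix}-1&1\\2&-1\\3&4\end{bmatrix},\qquad \mathbf X_0=\mathbf J+\mathbf K=\begin{bmatrix}0&2\\3&0\\4&5\end{bmatrix}.$$

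Let $\mathbf A$ be any $5\times6$ matrix whose kernel is spanned by $\mathbf K$, and let $\mathbf y=\mathbf A\mathbf x_0$. The spark is $6$, and the feasible matrices are $\mathbf J+c\mathbf K$ with $c\in\mathbb R$.

Only $\mathbf X_0$ has more than one zero entry. Only $\mathbf J$ has rank one, since two of the minors are $-c(c+5)$ and $-c(7c+1)$. Thus $F(\mathbf X_0)=20$, $F(\mathbf J)=22$, and $F\ge23$ at all other feasible points. So $\mathbf X_0$ uniquely solves (1), and (2) holds with $s=4$ and $r=2$.

The all-ones vector is not in the column space of $\mathbf X_0$. Hence $\mathbf K\notin T(\mathbf x_0)$ and $G(\mathbf X_0)=20$. However, $G(\mathbf J)\le3\cdot5+2\cdot2=19$, so (C2) fails.

### B. Sharpness of the Threshold

The next result shows that (C2) fails immediately below the threshold (3).

*Theorem 3:* Let $\mathbf X_0\neq\mathbf 0$ have sparsity $s$ and rank $r$, let $p>mr$, and suppose that

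$$\beta m(r-1)<\alpha(p+1-2s)\le\beta(mr-1). \tag{12}$$

Append zero rows, if necessary, so that $n\ge m$ and $\mathbf X_0$ has at least $k=p+1-s$ zero rows. Then there is an $\mathbf A$ satisfying (2) such that, for $\mathbf y=\mathbf A\mathbf x_0$, the unique solution of (1) is $\mathbf x_0$ and some limit minimizer returns a different matrix. If the second inequality in (12) is strict, then $G(\mathbf x_0)>G^*$.

*Proof:* By (12), $k>s$, so $p\ge2s>s$. Let $\mathbf u$ be the indicator vector of $k$ zero rows of $\mathbf X_0$. For $1\le j\le m$, let $\mathbf X_j$ have $\mathbf u$ as its $j$th column and zeros elsewhere. The supports of $\mathbf x_0,\dots,\mathbf x_m$ are disjoint. Define

$$W=\Big\{\sum_{j=0}^m c_j\mathbf x_j:\ \sum_{j=0}^m c_j=0\Big\}.$$

A nonzero element of $W$ has at least two nonzero coefficients. It therefore has at least $s+k=p+1$ nonzero entries, one of them in a zero row of $\mathbf X_0$. Consequently $W\cap E=\{\mathbf 0\}$ whenever $E$ is a $p$-dimensional coordinate subspace or $E=T(\mathbf x_0)$.

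Each such $E$ has dimension at most $p$, so some $\mathbf A$ vanishing on $W$ is injective on $E$. The Gram determinant of $\mathbf A|_E$ is thus a nonzero polynomial on the linear space of matrices vanishing on $W$. Choose $\mathbf A$ in that space at which all these finitely many polynomials are nonzero. Then $\operatorname{spark}[\mathbf A]=p+1$ and

$$G(\mathbf x_0)=F(\mathbf x_0)=\alpha s+\beta mr.$$

Every other feasible $\mathbf x$ has at least $k$ nonzero entries. Hence $F(\mathbf x)\ge\alpha k+\beta m>F(\mathbf x_0)$, by the first inequality in (12).

On the other hand, $T(\mathbf x_1)$ is spanned by $\mathbf x_1,\dots,\mathbf x_m$, all of which are mapped to $\mathbf y$. So $\mathbf x_1$ is feasible and $G(\mathbf x_1)=\alpha k+\beta\le G(\mathbf x_0)$, by the second inequality in (12). If that inequality is strict, we are done. If it is an equality, (8) shows that $G(\mathbf x_1)=G^*$. Then $\theta_{\mathbf x_1}$ is a limit minimizer, and its reconstruction lies in $S(\mathbf x_1)$, which does not contain $\mathbf x_0$. ■

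For arbitrary weights, the choice $r=1$, $m>1+\alpha/\beta$ and $p=2s>m$ makes both inequalities in (12) strict. The rejected matrix $\mathbf X_0$ is then both the unique sparsest solution and a solution of least rank. For equal weights, one may take $(n,m,p,s,r)=(4,3,4,2,1)$, with $\mathbf X_0$ supported in one row.

### C. Random Measurements

When $\mathbf A$ is drawn from a density after $\mathbf X_0$ is fixed, weaker conditions than (3) suffice. Condition (2) is still not enough.

*Theorem 4:* Fix $\mathbf X_0\ne\mathbf 0$ of sparsity $s$ and rank $r$, let $s<p<nm$, and put $\mathbf y=\mathbf A\mathbf x_0$. The following hold for almost every $\mathbf A$.

(a) If $\alpha(p-s)>\beta(mr-1)$, or if $p\ge r(n+m-r)$, then $\mathbf x_0$ is the unique minimizer of both $F$ and $G$.

(b) If $\alpha=\beta$ and $(n,m,p,s,r)=(5,2,6,5,2)$, then $\mathbf x_0$ uniquely solves (1), but $G(\mathbf x_0)>G^*$.

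*Proof:* We use a standard dimension count (cf. [7], [8]). If $M\subseteq\mathbb R^{nm}\setminus\{\mathbf 0\}$ is a finite union of smooth manifolds of dimension less than $p$, then $\ker\mathbf A$ misses $M$ for almost every $\mathbf A$. Indeed, the pairs $(\mathbf z,\mathbf A)$ with $\mathbf z\in M$ and $\mathbf A\mathbf z=\mathbf 0$ form manifolds of dimension less than $pnm$, whose projections to $\mathbf A$ are null sets. Recall also that the matrices of rank $j$ form a manifold of dimension $j(n+m-j)$.

Almost surely the spark is $p+1$, and $\mathbf A$ is injective on $T(\mathbf x_0)$ if $mr\le p$. Apply the count to the nonzero differences $\mathbf x-\mathbf x_0$ with $\|\mathbf x\|_0<p$. It shows that every feasible $\mathbf x\ne\mathbf x_0$ has at least $p$ nonzero entries.

(a) For such $\mathbf x$ we have $G(\mathbf x)\ge\alpha p+\beta$, which exceeds $F(\mathbf x_0)$ under the first condition. Under the second, the count excludes feasible matrices of rank less than $r$, and unit-norm kernel matrices of rank at most $r$. The column space of $\mathbf X$ then contains an $r$-dimensional subspace, and $\mathbf A$ is injective on the matrices with columns in that subspace. So $G(\mathbf x)\ge\alpha p+\beta mr>F(\mathbf x_0)$. In both cases the claim follows from $G\le F$.

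(b) Dividing $F$ and $G$ by the common weight, take $\alpha=\beta=1$. The rank-one matrices of unit norm form a five-dimensional family, as do those with a zero row or column. Hence the kernel contains no rank-one matrix, and every feasible rank-one matrix has ten nonzero entries. Thus $F(\mathbf x_0)=G(\mathbf x_0)=9$, while $F\ge10$ at all other feasible points.

Write $\mathbf A=[\mathbf A_1,\mathbf A_2]$ with $6\times5$ blocks. The determinant of $[v_1\mathbf A_1+v_2\mathbf A_2,\ \mathbf y]$ is an odd continuous function of $\mathbf v\in\mathbb R^2$, so it vanishes at some unit vector $\mathbf v$. The first five columns are independent, because $(v_1\mathbf A_1+v_2\mathbf A_2)\mathbf u=\mathbf A\operatorname{vec}[\mathbf u\mathbf v^T]$. Therefore some $\mathbf u\mathbf v^T$ is feasible, and $G^*\le6+2=8$. ■

## V. Conclusion

In the noiseless limit, the cost of [1] minimizes the weighted dimensions of the images of two subspaces under the measurement matrix. Two inclusions and one test point prove this for every measurement matrix, and give the reconstruction formula of [1, Theorem 2]. The further claim that the reconstruction minimizes weighted sparsity and rank is false under the published hypotheses. Under the same spark assumption, it holds with the sharp condition $\alpha(p+1-2s)>\beta(mr-1)$.

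## References

[1] W. Chen, "Simultaneously sparse and low-rank matrix reconstruction via nonconvex and nonseparable regularization," *IEEE Transactions on Signal Processing*, vol. 66, 2018.

[2] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Transactions on Information Theory*, vol. 61, no. 5, pp. 2886–2908, 2015.

[3] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *Journal of Machine Learning Research*, vol. 1, pp. 211–244, 2001.

[4] D. Wipf and B. Rao, "Sparse Bayesian learning for basis selection," *IEEE Transactions on Signal Processing*, vol. 52, no. 8, pp. 2153–2164, 2004.

[5] B. Xin, Y. Wang, W. Gao, and D. Wipf, "Exploring algorithmic limits of matrix rank minimization under affine constraints," *IEEE Transactions on Signal Processing*, vol. 64, no. 19, pp. 4960–4974, 2016. Numbering follows the preprint by Xin and Wipf, arXiv:1406.2504.

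[6] W. N. Anderson, Jr. and R. J. Duffin, "Series and parallel addition of matrices," *Journal of Mathematical Analysis and Applications*, vol. 26, pp. 576–594, 1969.

[7] Y. C. Eldar, D. Needell, and Y. Plan, "Unicity conditions for low-rank matrix recovery," arXiv:1103.5479, 2011.

[8] E. Riegler, D. Stotz, and H. Bölcskei, "Information-theoretic limits of matrix completion," arXiv:1504.04970, 2015.
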